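# Optimal almost sure rates for the conditional hazard function with functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional hazard function, uniformly on a compact interval, given a covariate in a separable Hilbert space. The data are stationary and ergodic, and the response depends on the past only through the current covariate. The conditional density has known Hölder orders $a$ in the covariate and $b$ in the response, and the survival function is bounded below. We obtain almost sure rates at almost every covariate value, in terms of small ball probabilities. When these have order $s^d$, put
$$\kappa=\max\Big\{\frac1b+\frac da,\ \frac{d(bd+2a)}{a(bd+1)},\ \frac{2d}{d+2},\ \frac d2\Big\}.$$
If the covariate is not singular given its remote past, the rate is $n^{-1/(2+\kappa)}$ up to logarithms. This covers every absolutely regular process, with no mixing rate. If one only knows that small balls are visited at their stationary frequencies, the rate is $n^{-1/\max(2+\kappa,d)}$ up to logarithms. Both exponents are optimal in the worst case.

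AMS Mathematics Subject Classification: 62G05, 62G20.

Key words and phrases: conditional hazard, local linear estimates, ergodic process, small ball probability, lower bounds.

## 1. Introduction

The conditional hazard function describes how an instantaneous risk depends on a covariate. For functional covariates, a kernel estimator was introduced in [9], and the quadratic error of a local linear estimator was computed in [16]. Rates for functional ergodic data were obtained by martingale methods in [13].

Bassoudi, Belguerna, Daoudi and Laala [3, Theorem 4.1] state, for a local linear hazard estimator and ergodic data, the almost complete uniform rate
$$O\big(h_K^{b_1}+h_H^{b_2}\big)+O\Big(\sqrt{\log n/(nh_H\phi_x(h_K))}\Big).\tag{1}$$
Here $\phi_x$ is the small ball probability and $b_1,b_2$ are exponents in a first-order Hölder condition. On a ball of a normed space, such exponents cannot exceed 1 unless the function is constant in that variable. So (1) gains nothing from the linear fit. It also assumes that conditional small ball probabilities average to $\phi_x$ at shrinking radii, which ergodicity does not imply. The recent local linear results for dependent data in [7, 15] also use first-order conditions.

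Higher smoothness is used in [5, 8, 12] for regression with independent data, under conditions on the local structure of the covariate law. Lower bounds for independent data appear in [6, 14].

We determine what replaces (1) for all orders of smoothness, when the covariate is Hilbert-valued and the response depends on the past only through it. Under the assumptions of Section 3 we show three things.

- The optimal worst-case rate for independent data is attained, up to logarithms, under a qualitative non-singularity condition. No mixing rate or averaging assumption is needed, and past responses may influence future covariates.
- Uniformity in the response creates an additional regime, the second entry of $\kappa$.
- Visiting small balls at the right frequencies does not suffice for the independent rate. For doubling small ball functions, the price is the nearest neighbour distance.

These rates hold almost surely at almost every $x$. The same estimators keep the rate (1) at every $x$, under the averaging assumption specified after Theorem 4.1.

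Several tools are borrowed. We use the perceptron argument [17], experts indexed by correction times [4], chaining in online regression [11], and pairwise tests with a linear weight update [19]. Lemma 4.5 is in the spirit of the waiting time results of [18]. Our lower bounds for a fixed model superpose perturbations at many scales, as in [1]. The exponent $2d/(d+2)$ is familiar from the entropy of convex hulls [2].

Section 2 defines the estimators and Section 3 lists the assumptions. Section 4 contains the results and proofs, and Section 5 compares the exponents numerically.

## 2. Model Formulation

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary and ergodic in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a real separable Hilbert space. We observe $i=1,\dots,n$. Let $\mu$ be the law of $X_0$, let $B(x,s)$ be the closed ball, and put $\phi_x(s)=\mu(B(x,s))$. With $F^x$ and $f^x$ the conditional distribution function and density of $Y_0$ given $X_0=x$, the target is
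$$h^x(y)=\frac{f^x(y)}{1-F^x(y)},\qquad x\in\mathcal N,\ y\in\mathcal S .$$
Here $\mathcal N$ is an open ball and $\mathcal S$ a compact interval, normalized to be the unit ball and $[0,1]$.

The estimators use the numbers $a,b,L,\beta$ of (H2) below. Constants $C,C_0,c_0,\dots$ depend only on these. Put $\alpha=\min(a,2)$. A *dyadic* number is one of the form $2^{-j}$, $j\ge0$. A time $i\geq1$ is a *visit* to $B(z,s)$ if $X_i\in B(z,s)\cap\mathcal N$. We write $\tau_m(z,s)$ for the $m$-th visit and $K_n(z,s)$ for the number of visits up to time $n$. Medians are lower medians, and ties are broken by a fixed rule.

**Test functions.** At level $l\ge0$, cut $\mathcal S$ into intervals of length $g=2^{-l}$. Let $P$ range over the Legendre polynomials of degree less than $b$ on these intervals, extended by zero and normalized by $\int P^2=g$. Let $\Pi_l$ be the orthogonal projection on their span.

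- The *plain* test functions of level $l$ are the $P/g$ and $\mathbf 1_{(-\infty,0]}$. For these put $T=1$.
- The *detail* test functions of level $l\ge1$ are the $(P-\Pi_{l-1}P)/g$. For these put $T=g^{b/a}$.

For a test function $\psi$ write
$$r_\psi(z)=\mathbb E(\psi(Y_0)\mid X_0=z),\qquad \omega(t)=t^{\alpha-1}T^{a-\alpha}.$$

An *expansion* $(l_0,l)$ consists of the plain functions of level $l_0$ and the details of levels $l_0+1,\dots,l$. Its values $r_\psi(z)$ are $F^z(0)$ and the coefficients of $\Pi_lf^z=\sum r_\psi(z)P$. Estimates of them give an estimate $\check f$ of $f^z$ and, by integration, an estimate $\check F$ of $F^z$. The associated hazard estimate is $\check f/\max(1-\check F,\beta)$, truncated to $[0,L/\beta]$. Under (H2) we have $\|f^z-\Pi_lf^z\|_\infty\le C2^{-lb}$, so its uniform error is at most
$$C\Big(2^{-lb}+\sum_{k=l_0}^{l}\ \text{largest coefficient error at level }k\Big).\tag{2}$$

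**Local averages.** Take a sample size $\nu$ and put $\Lambda=\lceil\log_2\nu\rceil$. Fix $\psi$ of level at most $\Lambda$ and a dyadic $\varepsilon\ge2^{-\Lambda}$. Put $m=\lceil\Lambda/(g\varepsilon^2)\rceil$.

For $z\in\mathcal N$, let $\rho(z)$ be the smallest dyadic $\rho\ge\nu^{-1/(a\wedge1)}$ with $K_\nu(z,\rho)\ge m$, if there is one. Put $j=\tau_1(z,\rho(z))$ and take the first $m$ visits to $B(X_j,2\rho(z))$ from time $j$ on. They occur by time $\nu$ and lie within $3\rho(z)$ of $z$. Let $\bar Z(z)$ and $\bar X(z)$ be the averages of $\psi(Y_i)$ and $X_i$ over these visits.

The *pilot* $\tilde h^x$ uses $\nu=n$, an expansion $(l,l)$ and the estimates $\bar Z(x)$. The pair $(l,\varepsilon)$ minimizes $g^b+\varepsilon+\rho(x)^{a\wedge1}$, and $\tilde e(x)$ is the minimum. If no pair is available, set $\tilde h^x=0$ and $\tilde e(x)=\infty$. For $a\le1$, or $n<8$, our estimators are $\widehat h_1=\widehat h_2=\tilde h$.

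**Linear correction.** Now let $a>1$, and let $\nu=2^\Lambda$ be the largest power of two with $2\nu\le n$. Fix $(\psi,\varepsilon)$ and put $t_j=4^{-j}T$.

Suppose that $\rho=\rho(z)$ exists and $\rho\,\omega(\rho)\le\varepsilon$. Let $k=k(z)$ be the number of $j\ge0$ with $\rho\,\omega(t_j)>\varepsilon$. These $j$ satisfy $t_j>\rho\ge1/\nu$, so $k\le\Lambda$. If $k\ge1$, define
$$i_{k-1}=\tau_1(z,t_{k-1}),\qquad i_{j-1}=\tau_1(X_{i_j},t_{j-1})\quad(1\le j<k).$$
Then $\|X_{i_j}-z\|\le 4t_j/3$. Hence $B(z,t_{j-1}/2)\subset B(X_{i_j},t_{j-1})$, and
$$i_j\le\min\{\nu,\tau_1(z,t_j/2)\}\qquad(j<k).\tag{3}$$

Let $\mathbb K$ be the orthogonal sum of copies of $\mathcal F$ indexed by $(j,i)\in\{0,\dots,\Lambda\}\times\{1,\dots,\nu\}$. Let $u(z)\in\mathbb K$ have the component $\sqrt{i_j}\,\omega(t_j)(z-\bar X(z))$ at $(j,i_j)$ for each $j<k$, and zero elsewhere. Put
$$V=\nu\varepsilon^4g^2\Lambda^{-11},\qquad D=\{z\in\mathcal N:\ u(z)\text{ is defined and }\|u(z)\|^2\le V\}.$$
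Redefine $u=0$ outside $D$. For $\vartheta\in\mathbb K$ and $z\in D$, let $p_\vartheta(z)$ be $\bar Z(z)+\langle\vartheta,u(z)\rangle$ truncated to $[-C_1,C_1]$, where $C_1$ bounds all $|r_\psi|$.

**Learning the slope.** Put $w=2C_2\varepsilon$ and $\eta=c_0g\varepsilon$, with $C_2,c_0$ fixed in Section 4. Define
$$\Gamma(p,p',Z)=\operatorname{sign}(p-p')\,\mathbf 1_{\{|p-p'|>4w\}}\Big(Z-\frac{p+p'}2\Big).$$
After time $\nu$, form $M=\lfloor\nu/\Lambda\rfloor$ consecutive blocks of $\Lambda$ times. At the start of block $B$ we hold a finitely supported probability $\pi_B$ on $\mathbb K$, initially the point mass at 0. It is updated in two steps.

1. Multiply the mass of $\vartheta$ by $1+\eta G_B(\vartheta)$, where
$$G_B(\vartheta)=\frac1\Lambda\sum_{i\in B,\ X_i\in D}\int\Gamma\big(p_\vartheta(X_i),p_{\vartheta'}(X_i),\psi(Y_i)\big)\,\pi_B(d\vartheta').$$
We take $c_0$ so small that $|\eta\Gamma|\le1/2$. Total mass is preserved because $\Gamma$ is antisymmetric.
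2. Each $\vartheta$ keeps the fraction $1-\nu^{-5}$ of its mass. The rest is shared equally among the $2\Lambda$ points $\vartheta\pm\frac{w}{2V}u(X_i)$, $i\in B$.

For $z\in D$, let $p_B(z)$ be the median of $p_\vartheta(z)$ under $\pi_B$.

**The estimators.** Let $e_\psi(z)$ be the smallest $\varepsilon$ for which $z\in D$, or $\infty$ if there is none. Choose the expansion minimizing
$$2^{-lb}+\sum_{k=l_0}^l\ \max\{e_\psi(z):\psi\text{ of level }k\text{ in the expansion}\},$$
and call the minimum $e(z)$. The coefficients $p_B(z)$, taken at $\varepsilon=e_\psi(z)$, give a hazard estimate $\check h_B^z$. Set $\check h^z_B=0$ if $e(z)=\infty$. Finally, define:

- $\check h_1^x(y)$ as the median of $\check h_B^x(y)$ over the blocks;
- $\check h_2^x=\check h_B^{X_i}$, where $X_i$ is the nearest neighbour of $x$ among the times in the blocks, and $i\in B$.

For $k=1,2$, the estimator $\widehat h_k^x(y)$ is the projection of $\check h_k^x(y)$ on the interval $\tilde h^x(y)\pm C_0\tilde e(x)$.

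## 3. Assumptions and Notations

Let $\mathfrak F_i=\sigma((X_j,Y_j):j\le i)$ and $\mathfrak G_{i}=\mathfrak F_{i}\vee\sigma(X_{i+1})$. A function has $C^a$ norm at most $L$ if its Fréchet derivatives of orders $0,\dots,k=\lceil a\rceil-1$ are bounded by $L$, and the last is $(a-k)$-Hölder with constant $L$. Derivatives are measured in operator norm.

For $\ell\ge1$, consider the joint law of the past $(X_j,Y_j)_{j\le-\ell}$ and $X_0$. Let $q_\ell$ be the density of its absolutely continuous part with respect to the product of these two marginals. Put
$$q_{\ell,i}(x)=\min\{1,\ q_\ell((X_{i+j},Y_{i+j})_{j\le-\ell},x)\}.$$
Every nonnegative $\mathfrak F_{i-\ell}\otimes\text{Borel}$-measurable function $\Phi$ then satisfies
$$\mathbb E\int\Phi(x)q_{\ell,i}(x)\,\mu(dx)\le\mathbb E\,\Phi(X_i).\tag{4}$$

**(H1)** The conditional distribution function of $Y_i$ given $\mathfrak G_{i-1}$ is $F^{X_i}$.

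**(H2)** There are $a,b,L>0$ and $\beta\in(0,1)$ such that:

(i) for each $z\in\mathcal N$, $1-F^z(1)\ge\beta$ and $f^z$ has $C^b(\mathcal S)$ norm at most $L$;

(ii) the maps $z\mapsto F^z(0)$ and $z\mapsto f^z(y)$, $y\in\mathcal S$, have $C^a(\mathcal N)$ norm at most $L$.

**(H3)** For $\mu$-almost every $x\in\mathcal N$, there is $\ell$ with $\mathbb P(q_{\ell,0}(x)>0)>0$.

**(H4)** For $\mu$-almost every $x\in\mathcal N$:

(i) $\phi_x$ is doubling, that is, $\sup_{s>0}\phi_x(2s)/\phi_x(s)<\infty$;

(ii) almost surely there is $c>0$ such that, for large $n$ and all $s$ with $n\phi_x(s)\ge(\log n)^2$, the ball $B(x,s)$ has at least $cn\phi_x(s)$ visits in $(n/2,n]$.

Assumption (H1) is the martingale condition (H4)(iii) of [3], stated for the whole conditional law. Assumptions (H3) and (H4) are alternatives.

Every absolutely regular process satisfies (H3), because the measure of the set of $x$ violating it is bounded by each $\beta$-mixing coefficient. It also holds if $X_0$ has a conditional density given $\mathfrak F_{-1}$ with respect to a fixed $\sigma$-finite measure. It places no restriction on $\mu$. Condition (H4)(ii) is a one-sided counterpart, for observed counts, of the averaging assumption (H1)(iii) of [3].

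For a nondecreasing $\phi:(0,\infty)\to(0,1]$ define
$$R_N(\phi)=\sup_{0<s\le t\le T\le1}\min\left\{s\,\omega(t),\ \frac1{\sqrt{Ng\phi(s)}},\ \frac{\sqrt{s\,\omega(t)/g}}{(N\phi(t))^{1/4}}\right\},\tag{5}$$
where $g=T^{a/b}$ and $\omega(t)=t^{\alpha-1}T^{a-\alpha}$. Define also
$$\Delta_N(\phi)=\inf\{s:N\phi(s)\ge1\}.$$
From now on $N=n/(\log n)^{17}$, and $\mathcal E_k(x)=\sup_{y\in\mathcal S}|\widehat h_k^x(y)-h^x(y)|$.

We record three facts about (5).

- When $s=t$, the third term is at least the geometric mean of the first two.
- Taking $s=t=T$ and $g=N^{-1/(2b+1)}$ gives $R_N\ge N^{-b/(2b+1)}$ for $N\ge1$.
- We have $R_N\to0$, since $s\omega(t)\le s^{a\wedge1}$ and $g\ge s^{a/b}$.

## 4. Main results

**Theorem 4.1.** *Assume (H1) and (H2).*

*(i) With probability at least $1-Cn^{-2}$, for $k=1,2$, all $x\in\mathcal N$ and all $h_K,h_H\in(0,1]$,*
$$\mathcal E_k(x)\le C\Big(h_K^{a\wedge1}+h_H^b+\sqrt{\frac{\log n}{h_HK_n(x,h_K)}}\Big).$$

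*(ii) Under (H3), for $\mu$-almost every $x\in\mathcal N$, almost surely,*
$$\mathcal E_1(x)=O\big(R\log(1/R)\big),\qquad R=R_N(\phi_x).$$
*If $a>1$, then also, for all sequences $h_K,h_H\in(0,1]$,*
$$\mathcal E_1(x)=O\Big(h_K^{\alpha}+h_H^b+\frac1{\sqrt{Nh_H\phi_x(h_K)}}+\frac{\sqrt{h_K/h_H}}{(N\phi_x(h_K))^{1/4}}\Big).\tag{6}$$

*(iii) Under (H4), for $\mu$-almost every $x\in\mathcal N$, almost surely,*
$$\mathcal E_2(x)=O\big(R\log(1/R)\big),\qquad R=R_N(\phi_x)+\Delta_N(\phi_x).$$

Part (i) contains the rate (1). Put $Q_n=\sum_{i\le n}\mathbb P(X_i\in B(x,h_K)\mid\mathfrak F_{i-1})$. Suppose that $h_K\to0$, that $n\phi_x(h_K)/\log n\to\infty$, and that $Q_n/(n\phi_x(h_K))\to1$ almost completely. Successive conditioning gives $\mathbb E\exp\{(1-e^{-1})Q_n-K_n(x,h_K)\}\le1$ for large $n$. Hence $K_n(x,h_K)\ge n\phi_x(h_K)/4$ outside events of summable probability.

**Theorem 4.2.** *Let $\dim\mathcal F=\infty$. Let $\phi$ be positive and nondecreasing, with $\phi(0+)=0$ and $\phi=1$ on $[1,\infty)$. Let $0<\delta_n\to0$, and let $n$ range over any given infinite set of integers. Consider the two cases*

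*(i) $v_n=R_n(\phi)$; (ii) $v_n=\Delta_n(\phi)$.*

*In each case there is a stationary ergodic process $(X_i)$ in $\mathcal N$ with*
$$\phi(s)/8\le\phi_x(s)\le2\phi(8s)\quad\text{for all }s>0\text{ and }\mu\text{-almost every }x,\tag{7}$$
*which has the following property. For every sequence of estimators $h_n^x(y)$, there are responses such that $(X_i,Y_i)$ is stationary and ergodic, satisfies (H1) and (H2), and*
$$\limsup_n\ \frac{\sup_{y\in\mathcal S}|h_n^x(y)-h^x(y)|}{\delta_nv_n}=\infty\quad\text{a.s., for }\mu\text{-almost every }x.$$
*In case (i) the data are independent, so (H3) holds. In both cases (H4) holds if $\phi$ is doubling.*

One of $R_n,\Delta_n$ is at least half their sum infinitely often, so Theorem 4.2 also covers $v_n=R_n+\Delta_n$. The upper and lower bounds thus differ, apart from constants, only by the factor $\log(1/R)$ and the replacement of $n$ by $N$.

**Corollary 4.3.** *Assume (H1) and (H2). The following hold almost surely, for $\mu$-almost every $x\in\mathcal N$ satisfying the stated bound on $(0,1]$.*

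*(i) Suppose $\phi_x(s)\ge c_xs^d$, and let $\kappa$ be as in the abstract. Up to powers of $\log n$, we have $\mathcal E_1(x)=O(n^{-1/(2+\kappa)})$ under (H3), and $\mathcal E_2(x)=O(n^{-1/\max(2+\kappa,d)})$ under (H4). Both exponents are optimal in the sense of Theorem 4.2.*

*(ii) Suppose $a>1$ and $\phi_x(s)\ge\exp(-C_xs^{-p})$. Under (H3), $\mathcal E_1(x)=O((\log n)^{-\alpha/p})$, and this order is optimal in the same sense. Without (H3), no rate $o((\log n)^{-1/p})$ can be guaranteed.*

For $a>1$, call $(B,z)$ a *mistake* if, for some $(\psi,\varepsilon)$, we have $z\in D$ and $|p_B(z)-r_\psi(z)|>5w$. By (2),
$$\sup_{y\in\mathcal S}|\check h_B^z(y)-h^z(y)|\le Ce(z)\quad\text{unless }(B,z)\text{ is a mistake}.\tag{8}$$
Theorem 4.1 rests on (8) and three intermediate lemmas.

**Lemma 4.4.** *Assume (H1), (H2) and $a>1$. With the event $E_\nu$ of Lemma 4.8,*
$$\mathbb E\Big[\mathbf 1_{E_\nu}\sum_B\#\{i\in B:(B,X_i)\text{ is a mistake}\}\Big]\le C\nu\Lambda^{-5}.$$

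**Lemma 4.5.** *Assume (H3) or (H4). For $\mu$-almost every $x\in\mathcal N$, almost surely, for all large $\nu=2^\Lambda$,*
$$\min\{\tau_m(x,t),\nu+1\}\le\frac{m\Lambda^4}{\phi_x(t/4)}\qquad(1\le m\le\nu,\ \ \nu^{-1/(a\wedge1)}\le t\le1).\tag{9}$$

**Lemma 4.6.** *Let $a>1$, let $n$ be large, and let $x\in\mathcal N\cap\operatorname{supp}\mu$ satisfy (9).*

*(i) If $2R_N(\phi_x)\le\varepsilon\le c_1$, then $e(z)\le C\varepsilon\log(1/\varepsilon)$ for all $z\in B(x,\varepsilon)\cap\mathcal N$.*

*(ii) $\min\{e(x),1\}$ is at most $C$ times the sum in (6).*

We first prove three technical lemmas, under (H1) and (H2).

**Lemma 4.7.** *Each test function satisfies $|\psi|\le C/g$ and $\mathbb E(\psi(Y_0)^2\mid X_0=z)\le C/g$ on $\mathcal N$. The function $r=r_\psi$ has $C^a(\mathcal N)$ norm at most $C$. If $a>1$, then on $\mathcal N$*
$$\|\nabla r(z)\|\le C\omega(T),\qquad\|\nabla r(z)-\nabla r(z')\|\le C\omega(\|z-z'\|).$$

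*Proof.* The indicator is covered by (H2). Every other $\psi$ is bounded by $C/g$ and supported in an interval of length at most $2g$. This gives the first assertions, and the last ones when $T=1$.

For a detail, $r(z)=g^{-1}\int(f^z-\Pi_{l-1}f^z)P$, so $|r|\le Cg^b=CT^a$. Let $Q$ be the Taylor polynomial of $r$ at $z$ of degree $\lceil a\rceil-1$. By convexity of $\mathcal N$, the polynomial $v\mapsto Q(z+T(v-z))$ is bounded by $CT^a$ on $\mathcal N$.

Its derivatives on $\mathcal N$ are then also bounded by $CT^a$. Indeed, restriction to lines through 0 bounds its homogeneous parts, and polarization bounds the associated multilinear forms. Evaluating at $v=z$ gives $\|D^kr(z)\|\le CT^{a-k}$ for $k<a$. The case $k=1$ is the first inequality. The second follows from $k=2$ if $a>2$, and from the $C^a$ bound otherwise. □

**Lemma 4.8.** *There is $E_\nu\in\mathfrak F_\nu$ with $\mathbb P(E_\nu^c)\le C\nu^{-2}$ on which the following holds. For all $(\psi,\varepsilon)$ and all $z$ at which $\rho(z)$ exists, $\bar Z(z)$ is within $C\varepsilon$ of the average of $r_\psi(X_i)$ over the same visits.*

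*Proof.* Fix $\psi$, $\varepsilon$, an admissible radius $\rho$ and $j\le\nu$. The event that $i$ is among the first $m$ visits to $B(X_j,2\rho)$ in $[j,\nu]$ belongs to $\mathfrak G_{i-1}$. By (H1), the sum of $\psi(Y_i)-r_\psi(X_i)$ over these visits is a martingale. Its increments are bounded by $H=C/g$, and its predictable variation by $v=Cm/g$.

Freedman's inequality [10] bounds the probability that its modulus exceeds $y$ by $2\exp\{-y^2/(2v+2Hy)\}$. Take $y=C'm\varepsilon$ with $C'$ large. Since $mg\varepsilon^2\ge\Lambda$, the bound is at most $2\nu^{-6}$. There are at most $C\nu^2\Lambda^2$ choices of $(\psi,\varepsilon,\rho,j)$, and a union bound concludes. □

**Lemma 4.9.** *Let $a>1$. For each $(\psi,\varepsilon)$ there is an $\mathfrak F_\nu$-measurable $\theta\in\mathbb K$ with $\|\theta\|^2\le C\Lambda^2$ such that, on $E_\nu$,*
$$|r_\psi(z)-\bar Z(z)-\langle\theta,u(z)\rangle|\le C_2\varepsilon\qquad(z\in D).$$

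*Proof.* Write $r=r_\psi$ and $\rho=\rho(z)$. Lemmas 4.7 and 4.8, Taylor's formula and $\rho\omega(\rho)\le\varepsilon$ give
$$|r(z)-\bar Z(z)-\langle\nabla r(z),z-\bar X(z)\rangle|\le C\varepsilon .$$
For $X_i\in\mathcal N$ put
$$\theta_{0,i}=\frac{\nabla r(X_i)}{\sqrt i\,\omega(T)},\qquad\theta_{j,i}=\frac{\nabla r(X_i)-\nabla r(X_{\tau_1(X_i,t_{j-1})})}{\sqrt i\,\omega(t_j)}\quad(j\ge1),$$
and put $\theta_{j,i}=0$ otherwise. Then $\|\theta_{j,i}\|^2\le C/i$, which gives the norm bound.

If $k(z)=0$, then $u(z)=0$ and $|\langle\nabla r(z),z-\bar X(z)\rangle|\le C\rho\omega(T)\le C\varepsilon$. Otherwise the sum telescopes:
$$\langle\theta,u(z)\rangle=\langle\nabla r(X_{i_{k-1}}),z-\bar X(z)\rangle .$$
Moreover $\|\nabla r(X_{i_{k-1}})-\nabla r(z)\|\le C\omega(t_k)\le C\varepsilon/\rho$, and $\|z-\bar X(z)\|\le3\rho$. □

*Proof of Lemma 4.4.* Fix $(\psi,\varepsilon)$ and work on $E_\nu$. We follow a comparison point $\vartheta_B^*$, starting at 0. Call $i\in B$ *wrong* if $X_i\in D$ and $|\langle\vartheta_B^*-\theta,u(X_i)\rangle|>w/2$.

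If $B$ contains no wrong time, the point stays. Otherwise take the first wrong $i$, and at the end of the block add $\pm\frac w{2V}u(X_i)$, with sign opposite to that inner product. Each move lowers $\|\vartheta^*-\theta\|^2$ by at least $w^2/(4V)$. The number of moves is therefore at most
$$k^*=C\Lambda^2V/\varepsilon^2 .$$

For $i\in B$, let $A_i$ be the indicator that $X_i\in D$ and $i$ is not wrong. When $A_i=1$ put
$$\Gamma_i=\int\Gamma\big(p_{\vartheta_B^*}(X_i),p_\vartheta(X_i),\psi(Y_i)\big)\pi_B(d\vartheta),\qquad \gamma_i=\pi_B\{\vartheta:|p_\vartheta(X_i)-p_{\vartheta_B^*}(X_i)|>4w\}.$$
When $A_i=0$ put $\Gamma_i=\gamma_i=0$. Both $A_i$ and $\gamma_i$ are $\mathfrak G_{i-1}$-measurable.

If $A_i=1$, Lemma 4.9 gives $|p_{\vartheta_B^*}(X_i)-r_\psi(X_i)|\le w$. We use the identity
$$\operatorname{sign}(p-p')\Big(r-\frac{p+p'}2\Big)=\operatorname{sign}(p-p')(r-p)+\frac{|p-p'|}2 .$$
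With (H1), it gives $\mathbb E(\Gamma_i\mid\mathfrak G_{i-1})\ge w\gamma_i$. Jensen's inequality and Lemma 4.7 give $\mathbb E(\Gamma_i^2\mid\mathfrak G_{i-1})\le C\gamma_i/g$. For $c_0$ small enough, therefore,
$$\mathbb E(\eta\Gamma_i-\eta^2\Gamma_i^2\mid\mathfrak G_{i-1})\ge\eta w\gamma_i/2.\tag{10}$$

In a block without a move, $G_B(\vartheta^*_B)=\Lambda^{-1}\sum_{i\in B}\Gamma_i$. Concavity and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give
$$\log(1+\eta G_B(\vartheta_B^*))\ge\Lambda^{-1}\sum_{i\in B}(\eta\Gamma_i-\eta^2\Gamma_i^2).$$
In a block with a move, this holds up to an additive absolute constant, since both sides are bounded.

Step 2 passes to the next comparison point at least the fraction $1-\nu^{-5}$ of the mass if there is no move, and at least $\nu^{-5}/(2\Lambda)$ if there is one. The final mass is at most 1. Taking logarithms,
$$\Lambda^{-1}\sum_i(\eta\Gamma_i-\eta^2\Gamma_i^2)\le C\Lambda k^*+2\nu^{-4}\le C\Lambda k^*,$$
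where we used $\varepsilon,g\ge1/\nu$. Since $E_\nu\in\mathfrak F_\nu$, inequality (10) yields
$$\mathbb E\Big[\mathbf 1_{E_\nu}\sum_i\gamma_i\Big]\le\frac{C\Lambda^2k^*}{g\varepsilon^2}\le C\nu g\Lambda^{-7}.$$

If $A_i=1$ and $|p_B(X_i)-r_\psi(X_i)|>5w$, then $\gamma_i\ge1/2$, because $p_B$ is a median. The wrong times number at most $\Lambda k^*\le C\nu g\Lambda^{-7}$. So the pair $(\psi,\varepsilon)$ contributes at most $C\nu g\Lambda^{-7}$ expected mistakes. Finally, sum over the $C/g$ test functions of each level, the $\Lambda+1$ levels and the $\Lambda+1$ values of $\varepsilon$. □

*Proof of Lemma 4.5.* Assume (H3). Fix $\ell,m,t$ and $z\in\mathcal F$, and put
$$\Phi_i(x)=\mathbf 1\{x\in B(z,t/2)\cap\mathcal N,\ \tau_m(z,t/2)>i-\ell\}.$$
Then $\sum_{i\ge1}\Phi_i(X_i)\le m+\ell$. Also $\tau_m(x,t)\le\tau_m(z,t/2)$ for $x\in B(z,t/2)$. Apply (4), sum over $i$, and integrate $z$ against $\mu$:
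$$\mathbb E\int_{\mathcal N}\phi_x(t/2)\sum_{1\le i\le\tau_m(x,t)}q_{\ell,i}(x)\,\mu(dx)\le m+\ell .$$

Take $t=2^{-j}$ and $m=2^p$, divide by $m\{(j+1)(p+1)\}^{3/2}$, and sum over $j,p\ge0$. The sum is finite. Hence, $\mathbb P\otimes\mu$-almost everywhere, the integrand is $O(m\{(j+1)(p+1)\}^{3/2})$ uniformly in $j,p$.

For the lag given by (H3), the ergodic theorem shows that the averages of $q_{\ell,i}(x)$ have a positive limit. Therefore
$$\phi_x(2^{-j-1})\,\tau_{2^p}(x,2^{-j})=O\big(2^p\{(j+1)(p+1)\}^{3/2}\big).$$
Round $t$ down and $m$ up to powers of two. In the range of (9) we have $j,p\le C\Lambda$, so (9) holds for large $\nu$.

Now assume (H4), and put $n_1=\lfloor m\Lambda^4/\phi_x(t)\rfloor$. If $n_1>\nu$ there is nothing to prove. Otherwise $n_1\ge\Lambda^4$, and $n_1\phi_x(t)\ge m\Lambda^4/2\ge(\log n_1)^2$ for large $\nu$. By (H4)(ii), there are at least $cm\Lambda^4/2\ge m$ visits by time $n_1$. □

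*Proof of Lemma 4.6.* For large $n$ we have $N\le\nu\Lambda^{-16}$. We begin with a claim. Fix $\psi$, and suppose that $\varepsilon\in[1/\nu,2^{-9}]$ and $s\le1/16$ satisfy
$$\begin{gathered}s\omega(s)\le\varepsilon,\qquad N\varepsilon^2g\phi_x(s)\ge1,\\ N\varepsilon^4g^2\phi_x(t)\ge(s\omega(t))^2\quad\text{for all }t\le T\text{ with }s\omega(t)>\varepsilon.\end{gathered}\tag{11}$$
Then $e_\psi(z)\le2^9\varepsilon$ on $B(x,\varepsilon)\cap\mathcal N$.

Since $\omega\le1$ on $(0,1]$, replacing $s$ by $\max(s,\varepsilon)$ preserves (11). So assume $s\ge\varepsilon$, and consider the construction at the dyadic accuracy $\varepsilon'\in[2^8\varepsilon,2^9\varepsilon)$.

Its group size satisfies $m\le\Lambda/(g\varepsilon^2)\le\Lambda N\phi_x(s)$. By (9), $\tau_m(x,4s)\le\Lambda^5N\le\nu$. Thus $K_\nu(z,5s)\ge m$. It follows that $\rho=\rho(z)\le16s$ and $\rho\omega(\rho)\le2^8s\omega(s)\le\varepsilon'$.

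For $j<k(z)$ put $t=t_j/16$. Then $s\omega(t)\ge2^{-8}\rho\omega(t_j)>\varepsilon$. In particular $t>s\ge\varepsilon$, so $B(x,4t)\subset B(z,t_j/2)$. By (3), (9) and (11),
$$i_j\le\frac{\Lambda^4}{\phi_x(t)}\le\frac{2^{16}\Lambda^4N\varepsilon^4g^2}{(\rho\omega(t_j))^2}.$$
Hence
$$\|u(z)\|^2\le9\rho^2\sum_{j<k(z)}i_j\omega(t_j)^2\le\Lambda^5N\varepsilon'^4g^2\le V.$$
So $z\in D$, and the claim is proved.

(i) Let $l$ be the largest integer with $2^{-lb}\ge\varepsilon$. Since $\varepsilon\ge N^{-b/(2b+1)}$, we have $l\le\Lambda$ and $\varepsilon\ge1/\nu$. Take $\psi$ in the expansion $(0,l)$. It has $T\omega(T)=T^a=g^b\ge\varepsilon$. The solution of $s_0\omega(s_0)=\varepsilon$ therefore satisfies $s_0\le T$ and $s_0\le\varepsilon^{1/a}$, which is at most $1/16$ for small $c_1$.

At $(s_0,s_0,T)$ the minimum in (5) is less than $\varepsilon$, and its first term equals $\varepsilon$. By the geometric mean property, its second term is less than $\varepsilon$. Thus $N\varepsilon^2g\phi_x(s_0)\ge1$.

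Starting from $s_0$, halve $s$ while this inequality persists, and stop if $s\le\varepsilon$. If we stop with $s\le\varepsilon$, the last condition of (11) is empty. Otherwise $N\varepsilon^2g\phi_x(s/2)<1$. Let $t\le T$ satisfy $s\omega(t)>2\varepsilon$, so that $t>s$. The first two terms of (5) at $(s/2,t,T)$ exceed $\varepsilon$. The third is therefore less than $\varepsilon$, which means
$$N\varepsilon^4g^2\phi_x(t)>(s\omega(t)/2)^2.$$
In both cases (11) holds with $2\varepsilon$ in place of $\varepsilon$. Summing the claim over the $l+1\le C\log(1/\varepsilon)$ levels proves (i).

(ii) Let $\varepsilon$ be the sum in (6). We may assume $\varepsilon\le2^{-9}$. Then $h_K\le1/16$ and $h_H,\varepsilon\ge1/\nu$. Take $s=h_K$ and the level $l$ with $g\in[h_H,2h_H)$. The plain functions of this level satisfy (11), since $s\omega(t)>\varepsilon$ forces $t>s$, and $\omega\le1$. Now use the expansion $(l,l)$. □

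*Proof of Theorem 4.1.* (i) On $E_n$, Lemmas 4.7 and 4.8 give $|\bar Z(x)-r_\psi(x)|\le C(\varepsilon+\rho(x)^{a\wedge1})$. By (2), the pilot error is at most $C_0\tilde e(x)$; this fixes $C_0$. So on $E_n$ the final projection does not increase the error, and $\mathcal E_k(x)\le2C_0\tilde e(x)$.

Take a dyadic $g\in[h_H,2h_H)$ and put $\xi=\{\Lambda/(gK_n(x,h_K))\}^{1/2}$. If $\xi>1/4$, the assertion follows from $\mathcal E_k\le L/\beta$. Otherwise take a dyadic $\varepsilon\in[2\xi,4\xi)$. The pair $(g,\varepsilon)$ is admissible, and $m\le K_n(x,h_K)$. Thus $\rho(x)\le2\max(h_K,n^{-1/(a\wedge1)})$, and (i) follows.

For the other parts, note that $E_n$ holds almost surely for all large $n$. We may assume that $x\in\operatorname{supp}\mu$ and that (9) holds.

Suppose first that $a\le1$. Put $\varepsilon=2R_N(\phi_x)$, $s=\varepsilon^{1/a}$ and $g=\varepsilon^{1/b}$. Evaluating (5) at $(s,s,s)$ gives $N\varepsilon^2g\phi_x(s)\ge1$. By (9), $K_n(x,4s)\ge\Lambda/(g\varepsilon^2)$. Part (i) then gives the error $O(\varepsilon)$, which proves (ii) and (iii). From now on $a>1$.

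(ii) Fix $\ell$ and a rational $c>0$, and consider the $x$ with $\mathbb P(q_{\ell,0}(x)\ge c)>0$. Countably many such sets cover almost all of $\mathcal N$. Call the block $\{i_B+1,\dots,i_B+\Lambda\}$ *open* at $x$ if it contains a time $i\ge i_B+\ell$ with $q_{\ell,i}(x)\ge c$.

For fixed $k$, a block that is not open contains at least $\Lambda-\ell-k$ times $i$ with $\max_{i\le j\le i+k}q_{\ell,j}(x)<c$. By the ergodic theorem, the upper limit of the proportion of such blocks is at most $2\,\mathbb P(\max_{0\le j\le k}q_{\ell,j}(x)<c)$. By ergodicity this tends to 0 as $k\to\infty$. So the proportion of open blocks tends to 1 almost surely.

The set of $z$ for which $(B,z)$ is a mistake is determined by $\mathfrak F_{i_B}$. By (4), Lemma 4.4 and Markov's inequality,
$$(\mathbb P\otimes\mu)\big(E_\nu,\ \text{at least }M/4\text{ blocks are open and mistakes at }x\big)\le\frac{C\nu}{cM\Lambda^5}\le\frac C{c\Lambda^4}.$$
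This is summable in $\Lambda$. By Borel–Cantelli and Fubini, for almost every such $x$, eventually more than half the blocks are not mistakes at $x$. By (8), the median $\check h_1^x$ then has uniform error at most $Ce(x)$. Lemma 4.6 gives both bounds.

(iii) If $x$ is an atom of $\mu$, part (i) and the ergodic theorem give the rate $(\log n/n)^{b/(2b+1)}=O(R_N)$. So assume that $x$ is not an atom. Let $d_x$ be its distance to the nearest neighbour used by $\check h_2$.

By (H4)(ii), for large $\nu$ every ball with $2\nu\phi_x(s)\ge(\log2\nu)^2$ has more than $\Lambda$ visits in $(\nu,2\nu]$. At least one of them lies in a block. Hence $d_x\le\Delta_N(\phi_x)$ and $2\nu\phi_x(d_x/2)<(\log2\nu)^2$. By doubling, eventually
$$\phi_x(2d_x)\le\Lambda^3/\nu.\tag{12}$$

For $z\in\mathcal F$ put $U_z=\{x:\phi_x(2\|x-z\|)\le\Lambda^3/\nu\}$. If $x\in U_z$, the ball $B(z,\|x-z\|)$ lies in $B(x,2\|x-z\|)$ and so has measure at most $\Lambda^3/\nu$. These nested balls cover $U_z$. Therefore $\mu(U_z)\le\Lambda^3/\nu$.

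By Lemma 4.4, the union of the sets $U_{X_i}$ over all mistakes $(B,X_i)$, $i\in B$, has expected measure at most $C\Lambda^{-2}$ on $E_\nu$. By Borel–Cantelli and (12), the nearest neighbour $X_i$ of almost every $x$ is eventually not a mistake.

Apply (8) and Lemma 4.6(i) with $z=X_i$ and $\varepsilon=2R$. Since $\sup_y|h^{X_i}(y)-h^x(y)|\le Cd_x\le CR$, part (iii) follows. □

*Proof of Theorem 4.2.*

**Step 1: the design.** Let $p_j=2^{-m_j}$, $j\ge0$, be nonincreasing dyadic numbers with $\phi(2^{-j})\le p_j\le2\phi(2^{1-j})$. Unless stated otherwise, $p_j$ is the smallest dyadic number that is at least $\phi(2^{-j})$.

Let $U$ be a sequence of fair binary digits. A *cell of level $j$* is a set obtained by fixing the first $m_j$ digits. Let $I_j(U)$ be the cell of level $j$ containing $U$. Attach orthonormal vectors $\mathbf e_I$ to the cells, treating cells of different levels as distinct. Put
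$$\lambda_j=2^{-j-1},\qquad X(U)=\sum_{j\ge0}\lambda_j\mathbf e_{I_j(U)}.$$
Then $\|X\|^2=1/3$. The image of a cell of level $j$ has diameter at most $\sqrt{2/3}\,\lambda_j$, and the images of distinct cells of level $j$ are at least $\sqrt2\lambda_j$ apart. Hence $p_j\le\phi_x(s)\le p_{j-1}$ for $2^{-j-1}\le s\le2^{-j}$, with $p_{-1}=1$. This gives (7).

Put $c_*=\min(L,1-\beta)/2$. The conditional density will be $1-c_*$ on $(1,2]$. On $[0,1]$ it will be $c_*$ plus a perturbation of integral zero. Thus $f^x(y)=h^x(y)\exp(-\int_0^yh^x)$ on $\mathcal S$. A hazard estimator, truncated to $[0,L/\beta]$, therefore yields a density estimator with at most $C$ times its uniform error. It suffices to treat density estimators.

Fix a smooth function $\zeta$, compactly supported in $(0,1)$, with $\int\zeta=0$ and $\zeta(1/2)=1$.

**Step 2: scales for case (i).** Round a nearly maximizing triple in (5) down to dyadic numbers $s=2^{-i}\le t=2^{-j}\le T=2^{-j'}$. With $\varepsilon=c_2R_n(\phi)$ and $\omega=\omega(t)$, we get
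$$\varepsilon\le s\omega,\qquad n\varepsilon^2g\phi(s)\le1,\qquad n\varepsilon^4g^2\phi(t)\le(s\omega)^2.\tag{13}$$
Double $s$ as long as $s\le t$ and (13) persist. Then either $s=t$ or $n\varepsilon^2g\phi(2s)>1$. Since $n\varepsilon^2\to\infty$ and $g\ge s^{a/b}$, we have $i\to\infty$.

Choose sample sizes $n_k$ in the given set, with $\delta_{n_k}\le8^{-k}$ and $i_k$ strictly increasing. Passing to a subsequence, we may assume that either $j_k$ is a constant less than $i_1$, or $j_{k+1}>i_k$ for all $k$.

Whenever $i_k>j_k$, redefine $p_{i_k}$ as the smallest dyadic number that is at least $1/(n_k\varepsilon_k^2g_k)$. The latter number lies in $[\phi(s_k),\phi(2s_k))$, so the requirements of Step 1 persist. No $p_{j_k}$ is changed. Dropping the index $k$, we have
$$n\varepsilon^2g\,p_i\le2,\qquad\text{and}\qquad p_j/p_i\le2n\varepsilon^2g\phi(t)\ \text{ if }i>j.\tag{14}$$

**Step 3: perturbations.** Give each cell $J$ of level $i$ a coefficient $\sigma_J\in[-1,1]$ and a label $q(J)\in\{0,\dots,\lfloor1/g\rfloor-1\}$. Spread the labels evenly inside each cell $I$ of level $j$. Put
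$$v_{I,q}=\frac\varepsilon{\lambda_i}\sum_{J\subset I,\ q(J)=q}\sigma_J\mathbf e_J .$$
By (13) and (14),
$$\|v_{I,q}\|^2\le4(\varepsilon/s)^2(1+2gp_j/p_i)\le C\omega^2 .$$

For a cell $I$ of level $l$, let $c_I$ be the sum of the terms of levels $0,\dots,l$ in $X(U)$, $U\in I$. Put $\chi_I(z)=\chi(\|z-c_I\|^2/\lambda_l^2)$, where $\chi$ is smooth, equal to 1 on $[0,1/3]$ and to 0 on $[2/5,\infty)$. At a given level these cutoffs have uniformly separated supports, and $\chi_I(X(U))=\mathbf 1_{\{U\in I\}}$. On the support of $\chi_I$, the projection of $z$ on the coordinates of levels at least $l$ has norm at most $2\lambda_l$.

If $a\le2$, put
$$W_q(z)=\sum_{I\text{ of level }j}\chi_I(z)\langle z,v_{I,q}\rangle .$$
Then $\|D^pW_q\|\le C_p\,\omega t^{1-p}=C_pt^{a-p}$ for all $p\ge0$.

If $a>2$, put
$$W_q(z)=\sum_{I'\text{ of level }j'}\chi_{I'}(z)\sum_{I\subset I',\ I\text{ of level }j}\lambda_j^{-1}\langle z,\mathbf e_I\rangle\langle z,v_{I,q}\rangle .$$
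For fixed $q$ the vectors $v_{I,q}$ are orthogonal. By the Cauchy–Schwarz and Bessel inequalities, the inner quadratic form has norm at most $C\omega/t=CT^{a-2}$. It involves only coordinates of levels at least $j'$. Hence $\|D^pW_q\|\le C_pT^{a-p}$ for all $p\ge0$.

In both cases $W_q$ has bounded $C^a$ norm, and $|W_q|\le CT^a=Cg^b$. So
$$W(z,y)=\sum_qW_q(z)\,\zeta(y/g-q)$$
has bounded $C^a$ norm in $z$ and bounded $C^b$ norm in $y$. For $U\in J$, it equals $\varepsilon\sigma_J\zeta(y/g-q(J))$ at $z=X(U)$.

Let $W^{(k)}$ be this function at stage $k$, and set $f^z(y)=c_*+c_3\sum_k2^{-k}W^{(k)}(z,y)$ on $\mathcal S$. For small $c_3$, (H2) holds and $f^z\ge c_*/2$ on $\mathcal S$. Take the pairs $(X_i,Y_i)$ independent.

**Step 4: testing.** Draw all the coefficients independently and uniformly from $[-1,1]$. Draw $x\sim\mu$ independently. Let $J$ be the cell of $x$ at level $i_k$, and condition on $x$ and on all coefficients except $\sigma_J$.

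Replacing $\sigma_J$ by 0 alters the conditional density only for covariates in $J$, on an interval of length $g_k$. By (14), the Kullback–Leibler divergence between the two sample laws is at most
$$Cn_kp_{i_k}4^{-k}\varepsilon_k^2g_k\le C4^{-k}.$$
Their total variation distance is thus at most $C2^{-k}$.

A density error of at most $c_34^{-k}\varepsilon_k$ at $y=g_k(q(J)+1/2)$ determines $\sigma_J$ within $2^{-k}$. For data independent of $\sigma_J$, this has probability at most $2^{-k}$. For the actual data it therefore has probability at most $C2^{-k}$.

By Borel–Cantelli, the error at $n_k$ eventually exceeds $c_34^{-k}\varepsilon_k$. By Fubini, for some fixed coefficients this holds almost surely for almost every $x$. Since $\delta_{n_k}\le8^{-k}$, case (i) follows.

If $\phi$ is doubling, (7) gives (H4)(i). Chernoff's bound, applied to the $O(\log n)$ distinct cells around $x$ of mass at least a constant times $(\log n)^2/n$, gives (H4)(ii).

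**Step 5: case (ii).** Use the unmodified $p_j$. Let $\xi_j(U)$ be digit number $m_j+3$ of $U$. With further orthonormal vectors $\mathbf e_j'$, put
$$X'(U)=X(U)+\sum_{j\ge0}\lambda_j\xi_j(U)\mathbf e_j'\in\mathcal N .$$
Regard $U$ as the 2-adic integer $\sum_{m\ge1}U_m2^{m-1}$, and set $X_i=X'(U+i)$. This is the ergodic adding machine.

Fixing the first $m_j+3$ digits gives a set whose image has diameter at most $\lambda_j$. This set is visited exactly once in every $8/p_j$ consecutive times. Distances have not decreased from Step 1. Hence (7) holds, and so does (H4) if $\phi$ is doubling.

Generate each $Y_i$ from $X_i$ and an independent uniform variable. Then (H1) holds. The joint process is ergodic, being a factor of the product of an ergodic system and a Bernoulli shift.

For each $n$ choose $j$ with $2^{-j}<\Delta_n\le2^{1-j}$. Then $n\phi(2^{-j})<1$, so $n\le2^{m_j+1}$. Choose sample sizes $n_k$ in the given set, with $\delta_{n_k}\le8^{-k}$ and $m_{j_{k+1}}\ge m_{j_k}+2$. Put
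$$f^z(y)=c_*+c_3\sum_k2^{-k}\sigma_k\langle z,\mathbf e'_{j_k}\rangle\zeta(y),$$
with the $\sigma_k$ independent and uniform on $[-1,1]$. For small $c_3$, (H2) holds.

Draw $x=X'(U')$ independently. Let $\Omega_k$ be the event that digits $m_{j_k}+2$ and $m_{j_k}+3$ of $U$ vanish and $\xi_{j_k}(U')=1$. These events are independent with probability $1/8$, so infinitely many occur.

On $\Omega_k$ we have $\xi_{j_k}(U+i)=0$ for $1\le i\le n_k$, so the data do not depend on $\sigma_k$. On the other hand, $f^x(1/2)$ contains the term $c_32^{-k}\lambda_{j_k}\sigma_k$. The probability that $\Omega_k$ occurs and the error is at most $c_34^{-k}\lambda_{j_k}$ is therefore at most $2^{-k}$. Since $\lambda_{j_k}\ge\Delta_{n_k}/4$, Borel–Cantelli and Fubini finish the proof. □

*Proof of Corollary 4.3.* (i) For $\phi(s)=s^d\wedge1$ we have $\Delta_N=N^{-1/d}$. By Theorems 4.1 and 4.2 and monotonicity in $\phi$, it remains to show that $R_N=N^{-1/(2+\kappa)}$.

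If $a\le1$, the supremum in (5) is attained with $s=t=T$. This gives the first entry of $\kappa$, which is then the largest.

Let $a>1$. Write $s=\varepsilon^u$, $t=\varepsilon^v$, $T=\varepsilon^\tau$ and $A=1-(a-\alpha)\tau$. Then $R_N\ge\varepsilon$ exactly when $N\le\varepsilon^{-2-\kappa'}$, where $\kappa'$ is the maximum of
$$\frac{a\tau}b+\min\Big\{du,\ 2\big(A-u-(\alpha-1)v\big)+\frac{a\tau}b+dv\Big\}$$
over $0\le\tau\le v\le u\le A-(\alpha-1)v$. At $u=v$ the first entry of the minimum is the smaller. Maximizing in $u$ therefore leaves
$$\frac{a\tau}b+d\min\Big\{\frac{2A+a\tau/b+(d-2\alpha+2)v}{d+2},\ A-(\alpha-1)v\Big\}$$
on the triangle with vertices $(\tau,v)=(1/a,1/a)$, $(0,0)$ and $(0,1/\alpha)$.

The two branches meet on the segment from $(0,1/\alpha)$ to $(\tau_0,\tau_0)$, where $a\tau_0=bd/(bd+1)$. The function is affine on each side of this segment. Its values at $(1/a,1/a)$, $(\tau_0,\tau_0)$, $(0,0)$ and $(0,1/\alpha)$ are
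$$\frac1b+\frac da,\qquad\frac{d(bd+2a)}{a(bd+1)},\qquad\frac{2d}{d+2},\qquad\frac d\alpha .$$
Their maximum is $\kappa$.

(ii) In (6) take $h_H=n^{-1/8}$ and $h_K=(2C_x/\log n)^{1/p}$, so that $\phi_x(h_K)\ge n^{-1/2}$. All terms except $h_K^\alpha$ decay polynomially.

For the lower bounds let $\phi(s)=\exp(1-s^{-p})\wedge1$. Then $\Delta_n\asymp(\log n)^{-1/p}$. Taking $s=t=\Delta_n$ and $T=1$ in (5) gives $R_n\ge\Delta_n^\alpha$. Apply the two cases of Theorem 4.2. □

## 5. Numerical Illustration

We report no simulation. Table 1 evaluates the exponent $\gamma$ of the rate $n^{-\gamma}$, ignoring logarithms, for $a=b=2$ and $\phi_x(s)\asymp s^d$.

TABLE 1. Rate exponents for $a=b=2$.

| | $d=1$ | $d=2$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| Bound (1) with $b_1=b_2=1$ | 1/4 | 1/5 | 1/7 | 1/13 |
| Optimal under (H4) | 1/3 | 5/18 | 3/14 | 1/10 |
| Optimal under (H3) | 1/3 | 5/18 | 3/14 | 7/54 |
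| Formal substitution $b_1=b_2=2$ in (1) | 1/3 | 2/7 | 2/9 | 2/15 |

The last row cannot be guaranteed for $d>1$, even with independent data. The obstruction is the second entry of $\kappa$. It arises in Step 3, where nearby covariate values carry their perturbations at different values of $y$. For $d=10$, the two dependence conditions give different optimal rates.

## 6. Conclusion

For Hilbert-valued covariates under (H1) and (H2), the rate (1) can be replaced at almost every point by $R_n$ under (H3), and by $R_n+\Delta_n$ under (H4). This holds up to logarithmic factors in the sample size and in the bound, and neither rate can be improved in general.

Optimality is meant in the worst case over covariate laws with a given small ball function, so a particular law may allow faster rates. The new rates are almost sure, not almost complete, and the logarithmic powers have not been optimized. The estimators differ from that of [3], require known smoothness, and are not computationally efficient.
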